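# On Lévy SDEs and Distribution-Free Scaling Rules for Adaptive Gradient Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The square root scaling rule for RMSprop and Adam has been justified through Itô stochastic differential equations (SDEs), which requires light-tailed gradient noise. This paper proves that the rule needs no moment assumption. On a finite horizon, two runs that read the same data with different batch sizes reach nearly the same weights, with an error bound that depends on neither the dimension nor the tails of the noise. We also derive Lévy-driven SDEs that are order-1 weak approximations of both algorithms, even when the gradient has no mean. Two converses delimit these results. When the signal is strong, the error of the rule has exact order $B/B_*$ for an explicit critical batch size $B_*$. The Itô approximation is valid if and only if a Lindeberg condition holds, so the rule remains correct where its original derivation fails.

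## 1 Introduction

Large batches speed up training only if good hyperparameters can be found for them. For RMSprop and Adam, Malladi et al. (2022) showed how to transfer these from a smaller batch: when the batch size is multiplied by $\kappa$, multiply the learning rate by $\sqrt\kappa$ and the decay rates $1-\beta_1,1-\beta_2$ by $\kappa$. They proved that each algorithm is approximated by an Itô SDE which this *square root scaling rule* leaves unchanged. Their proof needs noise with small skewness and moments of all orders, and its constants depend on the dimension.

Adaptive methods, however, are often preferred where the noise is reported to be heavy-tailed (Şimşekli et al., 2019; Zhang et al., 2020). One would expect the rule to fail there, since an average of $B$ gradients with tail index $\alpha<2$ fluctuates on the scale $B^{1/\alpha-1}$ rather than $B^{-1/2}$. Malladi et al. left two problems open. One is to find an approximation with a guarantee under heavy tails. The other is to find necessary and sufficient conditions for the approximation and its consequences.

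We address both problems with the following contributions.

1. We derive Lévy-driven SDEs for RMSprop and Adam, in which the second moment estimate is driven by the quadratic variation of the noise. We prove that they are order-1 weak approximations without any moment assumption (Theorem 4.2, Corollary 4.3).
2. We prove that the square root rule preserves the weights themselves, and not just their distribution. The bound requires only Lipschitz conditions and is free of the dimension and the tails (Theorem 5.1).
3. We show that the weak error of the rule is $O(B/B_*)$. When the signal is strong, we prove a matching lower bound on every smooth problem (Theorem 5.2).
4. We show that an Itô approximation exists if and only if no single example contributes a noticeable share of the second moment estimate (Theorem 6.1, Corollary 6.2).

As in Malladi et al. (2022), the results concern a bounded interval of continuous time and a positive initial second moment estimate.

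## 2 Preliminaries

Products, quotients and roots of vectors are taken coordinatewise, and $|\cdot|$ is the Euclidean norm. The map $\tau$ clips each coordinate to $[-1,1]$. The norm $\|\psi\|_{C^j}$ is the supremum of $\psi$ and its derivatives up to order $j$.

Examples $\xi_1,\xi_2,\dots$ are i.i.d., and $g(\theta,\xi)\in\mathbb R^d$ is the gradient on one example. Step $k$ uses $g_k=B^{-1}\sum_{n=kB+1}^{(k+1)B}g(\theta_k,\xi_n)$.

**Definition 2.1** (Tieleman and Hinton, 2012; Kingma and Ba, 2015). Let $m_{k+1}=\beta_1m_k+(1-\beta_1)g_k$ and $v_{k+1}=\beta_2v_k+(1-\beta_2)g_k^2$. The updates are
$$\text{RMSprop: }\ \theta_{k+1}=\theta_k-\frac{\eta g_k}{\sqrt{v_{k+1}}+\epsilon},\qquad \text{Adam: }\ \theta_{k+1}=\theta_k-\frac{\eta\widehat m_{k+1}}{\sqrt{\widehat v_{k+1}}+\epsilon}.$$
Here $\epsilon\ge0$, $\widehat m_k=m_k/(1-\beta_1^{k_0+k})$ and $\widehat v_k=v_k/(1-\beta_2^{k_0+k})$. The initial step count is $k_0=\lceil t_0/(1-\beta_2)\rceil$. For RMSprop we put $\beta_1=\beta_2$, and $m$ is unused.

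These are the standard updates. Malladi et al. divide by $v_k$ instead of $v_{k+1}$, which under heavy tails would pass the tails on to $\theta$.

**Definition 2.2** (Square Root Scaling Rule; Malladi et al., 2022). When $B$ is multiplied by $\kappa$, multiply $\eta$ by $\sqrt\kappa$, multiply $1-\beta_1$ and $1-\beta_2$ by $\kappa$, and divide $\epsilon$ by $\sqrt\kappa$.

Write
$$h=1-\beta_2,\qquad N=B/h,\qquad c=(1-\beta_1)/h.$$
The rule preserves $c$ and $N$, the number of examples that $v$ remembers. One unit of continuous time will be $N$ examples, so a step takes time $h$.

### 2.1 Gradient Oracle with Location and Scale

We replace the mean and variance of the gradient by a location and a scale.

**Definition 2.3.** Fix $K\ge2$. The oracle has *scale* $s\in(0,\infty)^d$ and *signal strength* $\mu\ge1$ if
$$y(\theta,\xi):=g(\theta,\xi)/s=b(\theta)/N+z(\theta,\xi),$$
where, for all $\theta$ and $i$, we have $|b_i(\theta)|\le K\mu(1+|\theta|)$ and
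$$N\,\mathbb E\tau(z_i)^2\le K,\qquad N\,|\mathbb E\tau(z_i)|\le K.\tag{1}$$
The *critical batch size* is $B_*=N/\mu^2$. We write $\rho=B/B_*=h\mu^2$.

At a single $\theta$, every distribution satisfies (1) for a suitable centering and a large enough $s$. The assumption is that one scale works for all $\theta$. For noise of variance $\sigma^2$ one takes $s=\sigma\sqrt N$, and for $\alpha$-stable noise one takes $s=\sigma N^{1/\alpha}$. The regime of Malladi et al. is $\mu=1$.

### 2.2 Rescaled Dynamics and Scaling Rules

Set
$$M_k=\frac{Nm_k}{c\mu s},\quad V_k=\frac{NBv_k}{s^2},\quad Y_k=\frac{Bg_k}{s},\quad a=\frac{\mu\eta}{\sqrt h},\quad \epsilon_0=\frac{\epsilon\sqrt{NB}}{s}.$$
Then $Y_k$ is the *sum* of $y$ over the batch, and $x_k=(\theta_k,M_k,V_k)$ obeys
$$\begin{gathered}M_{k+1}=(1-ch)M_k+Y_k/\mu,\qquad V_{k+1}=(1-h)V_k+Y_k^2,\\ \theta_{k+1}=\theta_k-p(V_{k+1})Y_k/\mu-h\,q^{(k+1)}(V_{k+1})M_{k+1}.\end{gathered}\tag{2}$$
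For RMSprop, $p(V)=a/(\sqrt V+\epsilon_0)$ and $q=0$. For Adam, $p=0$ and
$$q_t(V)=\frac{ca\sqrt{\gamma_2}}{\gamma_1(\sqrt V+\epsilon_0\sqrt{\gamma_2})},\qquad \gamma_1=1-e^{-c(t_0+t)},\quad\gamma_2=1-e^{-(t_0+t)},$$
and $q^{(k)}$ is the same expression with $\gamma_j=1-\beta_j^{k_0+k}$. The scaling rule says exactly that $N,c,a,\epsilon_0$ do not change with $B$. Runs with different batch sizes will start from the same $x_0$.

### 2.3 Theoretical Assumptions

Throughout, we assume Definition 2.3 and follow the algorithm for $TN$ examples, with
$$a\le K,\qquad K^{-1}\le c,T\le K,\qquad t_0\ge K^{-1},\qquad \beta_1,\beta_2\ge\tfrac12,\qquad B\le B_*.$$
The initial state is deterministic, with $V_{0,i}\ge K^{-1}$, $|M_{0,i}|\le K\sqrt{V_{0,i}}$ and $|\theta_{0,i}|\le K$. Lower bounds also require *nondegenerate* hyperparameters, meaning $a\ge K^{-1}$ and $\epsilon_{0,i}\le K$.

A *test function* is a $C^4$ function $\varphi(\theta)$ whose derivatives up to order four grow at most polynomially. Unless stated otherwise, $C$ depends only on $K$, $d$ and these growth bounds.

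**Definition 2.4** (Lévy Model). A Lévy model is a measurable family of Lévy triplets $(b_0(\theta),\Sigma(\theta),\nu_\theta)$ with $|b_{0,i}|\le K$ and $\Sigma_{ii}+\int\tau(y_i)^2\,d\nu_\theta\le K$. We identify it with the functionals
$$\mathcal G_\theta\psi=b_0\cdot\nabla\psi(0)+\tfrac12\operatorname{tr}\big(\Sigma\nabla^2\psi(0)\big)+\int\big[\psi(y)-\psi(0)-\tau(y)\cdot\nabla\psi(0)\big]\nu_\theta(dy).$$
It is *jump-free* if $\nu=0$. We define
$$\operatorname{dist}(\mathcal G,\mathcal G')=\sup_\theta\ \sup_{\|\psi\|_{C^4}\le1}e^{-|\theta|}\,|\mathcal G_\theta\psi-\mathcal G'_\theta\psi|.$$

By (1), the noise itself defines a Lévy model, $\mathcal G^N_\theta\psi=N\,\mathbb E[\psi(z(\theta,\xi))-\psi(0)]$.

**Definition 2.5** (Smoothness). The signal is *smooth* if $b\in C^5$ and $|\nabla^jb|\le K\mu$ for $1\le j\le5$. A model is *smooth* if
$$\mathcal G_\theta\psi=b_1(\theta)\cdot\nabla\psi(0)+\int\big[\psi(z(\theta,\omega))-\psi(0)-\mathbf 1_{\ell(\omega)<1}\,z(\theta,\omega)\cdot\nabla\psi(0)\big]\pi(d\omega),$$
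where $\pi$ is a finite measure of any total mass, $\|b_1\|_{C^5}\le K$, $z(\cdot,\omega)\in C^5$, and
$$|z|\wedge1\le\ell\le K,\qquad\int\ell^2\,d\pi\le K,\qquad|\nabla_\theta^jz_i|\le\ell\,(1+|z_i|)\quad(1\le j\le5).$$
Let $\Delta$ be the infimum of $\operatorname{dist}(\mathcal G^N,\mathcal G)$ over smooth models $\mathcal G$.

The pathwise theorem uses the next condition in place of smoothness.

**Definition 2.6** (Relatively Lipschitz Oracle). For scalars, let $\operatorname{rel}(y,y')=|y-y'|/(1+|y|+|y'|)$. The oracle is *relatively Lipschitz* if $|b_i|\le K\mu$ and, with $y=y(\theta,\xi)$ and $y'=y(\theta',\xi)$,
$$N\,|\mathbb E\tau(y)-\mathbb E\tau(y')|\le K\mu|\theta-\theta'|,\qquad N\sum_i\mathbb E\operatorname{rel}(y_i,y_i')^2\le K|\theta-\theta'|^2.$$

### 2.4 Discussion of the Assumptions

Definitions 2.5 and 2.6 restrict how the noise depends on $\theta$. They do not restrict its tails. For example, let $z_i=\sigma_i(\theta)\zeta_i$, where $\sigma$ is Lipschitz with entries in $[K^{-1},K]$ and $\zeta$ has any law satisfying (1). If $b/\mu$ is Lipschitz with bounded entries, Definition 2.6 holds with a constant independent of $d$ and of the law of $\zeta$. For finite variance, its two displayed inequalities follow from Lipschitz continuity of $b/\mu$ and the usual mean-square smoothness condition.

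If $z=\sigma(\theta)\zeta$ for a bounded Lipschitz *matrix* $\sigma$, the condition holds after $\zeta$ is set to zero on $\{|\zeta|>\Lambda\}$, with $K$ depending on $\Lambda$ and $d$. This alters a run with probability at most $TN\,\mathbb P(|\zeta|>\Lambda)$, which is $O(\Lambda^{-\alpha})$ for stable noise. In that case Theorem 5.1 still gives agreement in probability as $\rho\to0$.

## 3 Related Work

**SDEs for adaptive algorithms.** The weak approximation framework is due to Li et al. (2019). Compagnoni et al. (2025) refine the Itô SDEs for Adam and analyze SignSGD under Student noise. Callisti et al. (2025) obtain order-2 approximations assuming all moments. They emphasize the role of quadratic variation and leave the Lévy case to future work. Zhou et al. (2020) propose a Lévy SDE for Adam without an approximation bound. Stable noise enters their parameter equation linearly, whereas our parameters have all exponential moments. Jin et al. (2026) give sharp optimization rates for Adam under heavy tails, which is a different question from describing its trajectory.

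**Past work on scaling rules.** McCandlish et al. (2018) and Hilton et al. (2022) argue heuristically that square root scaling applies below the gradient noise scale. Marek et al. (2025) recommend fixing the memory of $v$ in tokens. Wang and Aitchison (2024) obtain batch size invariance by changing Adam so that it squares gradients before averaging them. Our pathwise proof compares unmodified Adam with such an accumulator. Dang et al. (2026) find that SDE-based rules can perform poorly at large batch sizes and trace this to curvature. Our theorems concern preservation of the dynamics when $a\le K$ and $B\le B_*$, and make no claim about optimal tuning.

**Probabilistic tools.** We use the error expansion of Talay and Tubaro (1990), which Protter and Talay (1997) extended to Lévy-driven equations, and the operator method of Trotter (1959). The model $\mathcal G^N$ is the accompanying law of Gnedenko and Kolmogorov (1954). It is classical that self-normalization tames the tails of i.i.d. sums (Logan et al., 1973). Corollary 6.2 is a dynamical counterpart of the criterion of Giné et al. (1997) for normality of Student's statistic.

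## 4 Lévy SDEs for Adaptive Algorithms

### 4.1 Warm-Up: Linear Loss

This subsection is motivation and is not used in the proofs. Take RMSprop with $d=1$, $\epsilon=0$ and $g=\bar g+\zeta$, where $\zeta$ is symmetric $\alpha$-stable. The batch gradient has the law of $B^{1/\alpha-1}(\delta+\zeta)$, where $\delta=\bar gB^{1-1/\alpha}$.

First hold $\beta_2$ fixed. The factor $B^{1/\alpha-1}$ cancels from the update. For small $\delta$, a stationary step has mean proportional to $\eta\delta$ and variance proportional to $\eta^2$. Preserving the drift per example requires $\eta\propto B^{1/\alpha}$, while preserving the variance requires $\eta\propto B^{1/2}$. For $\alpha<2$, no learning rate does both.

Now hold $N$ fixed instead. The $Y_k$ in (2) are increments over time $h$ of a single Lévy process $Y$. Sums of squared increments converge to the quadratic variation $[Y]$ as $h\to0$, whatever $\alpha$ is. The exponent $1/2$ therefore comes from the square in the definition of $v$, and does not depend on the central limit theorem.

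### 4.2 SDE Approximations

**Definition 4.1** (Lévy SDEs for RMSprop and Adam). Given a Lévy model, let $Y$ be a semimartingale whose differential characteristics relative to $\tau$ are $(b+b_0,\Sigma,\nu)$, evaluated at $\Theta_{t-}$. The state $X_t=(\Theta_t,M_t,V_t)$ solves
$$dM_t=-cM_t\,dt+\mu^{-1}dY_t,\qquad dV_t=-V_t\,dt+d[Y]_t,$$
together with
$$\begin{aligned}\text{Adam:}\quad&d\Theta_t=-q_t(V_t)M_t\,dt,\\ \text{RMSprop:}\quad&d\Theta_t=-\mu^{-1}\Big(p(V_{t-})\,dY_t+\big(p(V_t)-p(V_{t-})\big)(Y_t-Y_{t-})\Big).\end{aligned}$$

Without jumps, $d[Y]_t=\operatorname{diag}\Sigma\,dt$, and for $b_0=0$ these are the SDEs of Malladi et al. in different units. In general, put
$$F_t(x)=\big(-q_t(V)M,\,-cM,\,-V\big),\qquad J(x,y)=\Big(\theta-\frac{p(V+y^2)y}{\mu},\ M+\frac y\mu,\ V+y^2\Big).$$
By Itô's formula the generator is
$$\mathcal L_tw(x)=F_t(x)\cdot\nabla w(x)+b(\theta)\cdot\nabla\psi(0)+\mathcal G_\theta\psi,\qquad\psi=w(J(x,\cdot)).$$

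**Theorem 4.2.** Let the signal be smooth. For every Lévy model $\mathcal G'$, every solution of its SDE with $X_0=x_0$, and every test function $\varphi$,
$$\max_{k\le T/h}\big|\mathbb E\varphi(\theta_k)-\mathbb E\varphi(\Theta_{kh})\big|\le C\big(\rho+\Delta+\operatorname{dist}(\mathcal G^N,\mathcal G')\big).\tag{3}$$

*Proof sketch.* Matching the moments of one step is impossible, since they may be infinite. We instead measure perturbations of $M$ in units of $\sqrt V$ and perturbations of $V$ in units of $V$. In these units the update has bounded derivatives however large the gradient is, so only the clipped moments (1) matter. The remaining unbounded quantities are $\theta$ and $M/\sqrt V$, and we show that they have all exponential moments. Appendix B gives the full proof.

**Corollary 4.3.** Let $\mu=1$ and let the signal be smooth. In each case below, the error (3) is $O(h)$, so the SDE is an order-1 weak approximation.

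1. *Arbitrary tails.* The noise is $z_i=\sigma_i(\theta)\zeta_i$, with $\sigma_i\ge K^{-1}$, $\|\sigma\|_{C^5}\le K$ and $\zeta$ satisfying (1). The model is $\mathcal G^N$. The constant is uniform over the law of $\zeta$.
2. *Stable noise.* In addition, $\zeta$ has the law of $L_{1/N}$ for a fixed symmetric $\alpha$-stable process $L$, where $0<\alpha<2$. The model is $dY=b\,dt+\sigma\,dL$.
3. *Light tails.* The vector $\sqrt Nz$ is centered with covariance $\sigma\sigma^\top$, where the matrix $\sigma$ has $\|\sigma\|_{C^5}\le K$. Its third moments are $O(N^{-1/2})$ and its fourth moments are $O(1)$, up to polynomial factors in $\theta$. The model is $dY=b\,dt+\sigma\,dW$.

*Proof.* We may enlarge $K$. In case 1, take $\pi$ to be $N$ times the law of $\zeta$, and take $\ell=C(|\zeta|\wedge1)$. Then $b_1=\sigma N\mathbb E[\zeta\mathbf 1_{\ell<1}]$ is bounded in $C^5$ by (1). So $\mathcal G^N$ is smooth and $\Delta=0$.

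In case 2, applying Dynkin's formula twice to $\sigma(\theta)L$, with $\theta$ frozen, gives $\operatorname{dist}(\mathcal G^N,\mathcal G')\le C/N\le Ch$.

In case 3, Taylor's formula gives the same bound. Moreover, $\mathcal G'$ is the limit of the smooth models with jumps $\sigma\omega/\sqrt n$ at rate $n$, where $\omega$ is uniform on $\{\pm1\}^d$. Hence $\Delta\le Ch$ as well. ∎

Solutions exist in these cases because the coefficients are locally Lipschitz and Lemma A.2 excludes explosion. Case 3 corresponds to the theorems of Malladi et al., who allow polynomial growth of the higher derivatives.

## 5 Square Root Scaling Rule

Consider two runs with batch sizes $B'\le B$, related by Definition 2.2, that read the same examples. Let $\theta(n)=\theta_{\lfloor n/B\rfloor}$ and $\theta'(n)=\theta'_{\lfloor n/B'\rfloor}$ be their weights after $n$ examples. The quantities $h$, $\beta_2$ and $\rho$ refer to the larger batch.

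**Theorem 5.1** (Distribution-Free and Dimension-Free Scaling Rule). Let the oracle be relatively Lipschitz. For each $\delta\in(0,1)$ there is a constant $C$, **depending only on $K$ and $\delta$**, such that
$$\max_{n\le TN}\ \frac1d\,\mathbb E|\theta(n)-\theta'(n)|^2\le C\Big((1-\beta_2)+(B/B_*)^2\Big)^{1-\delta}.$$
For RMSprop the bound holds with $\delta=0$.

The proof is in Appendix D. Since $1-\beta_2\le B/B_*$, the two runs agree whenever $B\ll B_*$. The next theorem gives the rate for test functions and shows that this range cannot be enlarged when the signal is strong.

**Theorem 5.2** (Exact Order of the Error). Let the signal be smooth and let $B=\kappa B'$ for an integer $\kappa$.

1. For every test function, $\max_{k\le T/h}|\mathbb E\varphi(\theta_k)-\mathbb E\varphi(\theta'_{\kappa k})|\le C(B/B_*+\Delta)$.
2. Suppose that $\Delta=0$, the hyperparameters are nondegenerate, $M_0=V_0=\mathbf 1$, and $|b_i(\theta_0)|\ge\mu/K$ for some $i$. There is $C_0=C_0(K,d)$ such that, if $\mu,\kappa\ge C_0$, then
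$$\max_{k\le T/h}|\mathbb E\theta_{k,i}-\mathbb E\theta'_{\kappa k,i}|\ge C_0^{-1}B/B_*.$$

The proof is in Appendix C. The condition on $b_i(\theta_0)$ says that $\mu$ does not overstate the signal. When $\mu$ is bounded, $B_*$ is comparable to $N$, and the rule is not even defined for $B>N$.

**Remark 5.3.** For a gradient of size $\bar g$ and a strong signal, $\mu\asymp N\bar g/s$, so $B_*\asymp s^2/(N\bar g^2)$. Under finite variance this is $\sigma^2/\bar g^2$, the coordinatewise gradient noise scale. Under stable noise it is $N^{2/\alpha-1}\sigma^2/\bar g^2$. Heavy tails thus leave the exponent of the rule unchanged, but make its range grow with the memory of the optimizer.

## 6 Validity of the Itô Approximation

Let $\mu=1$ and define $\Lambda_4(\theta)=N\sum_i\mathbb E\tau(z_i(\theta,\xi))^4$.

**Theorem 6.1.** Let the signal be smooth.

1. For the jump-free model with $b_0=N\mathbb E\tau(z)$ and $\Sigma=N\mathbb E\tau(z)\tau(z)^\top$, the error (3) is at most
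$$C\Big(h+\Delta+\sup_\theta e^{-|\theta|}\Lambda_4(\theta)^{1/2}\Big).$$
2. Let the hyperparameters be nondegenerate, $M_0=0$ and $V_0=\mathbf 1$. There is an $i$ such that, for *every* jump-free model, the error for $\varphi=(\theta_i-\theta_{0,i})^4$ is at least
$$C^{-1}\Lambda_4(\theta_0)^6-C(h+\Delta).$$

The proof is in Appendix C.

**Corollary 6.2.** Consider a sequence of problems with fixed $K$ and $d$, with $\mu=1$, smooth signals and nondegenerate hyperparameters, and with $h+\Delta\to0$. Let the law of $z(\theta,\xi)$ be continuous in $\theta$. The following are equivalent.

1. Some sequence of jump-free SDEs has error tending to zero for every test function, uniformly on compact sets of initial states.
2. For every $\delta>0$, $N\,\mathbb P(|z(\theta,\xi)|>\delta)\to0$ locally uniformly in $\theta$.

*Proof.* By (1), $\Lambda_4$ is bounded, and statement 2 is equivalent to $\Lambda_4\to0$ locally uniformly. Apply Theorem 6.1 with $K$ enlarged to cover a given compact set. The SDE in part 1 has a weak solution because its coefficients are continuous and Lemma A.2 excludes explosion. The test function in part 2 is a combination of five monomials with bounded coefficients. ∎

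Statement 2 holds for any fixed noise of finite variance, however skewed. It fails for stable noise with $\alpha<2$, although Theorems 5.1 and 5.2 still apply.

## 7 Conclusion

The square root rule and the Itô SDE have different domains of validity. The rule needs a batch size well below $B_*$ and is indifferent to tails. The Itô SDE also needs the Lindeberg condition, and the Lévy SDE replaces it when that condition fails. Our constants grow rapidly with the horizon, and we treat a constant learning rate with a warm start. Guarantees that hold uniformly in time remain open.

## References

- L. Callisti, M. Romito, F. Triggiano (2025). Effective continuous equations for adaptive SGD: a stochastic analysis view. arXiv:2509.21614.
- E. M. Compagnoni, T. Liu, R. Islamov, F. N. Proske, A. Orvieto, A. Lucchi (2025). Adaptive methods through the lens of SDEs. arXiv:2411.15958.
- X. Dang, K. Wen, S. Malladi (2026). The best optimizer depends on batch size. arXiv:2610.08975.
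- E. Giné, F. Götze, D. Mason (1997). When is the Student t-statistic asymptotically standard normal? *Ann. Probab.* 25.
- B. Gnedenko, A. Kolmogorov (1954). *Limit Distributions for Sums of Independent Random Variables.*
- J. Hilton, K. Cobbe, J. Schulman (2022). Batch size-invariance for policy optimization. arXiv:2110.00641.
- R. Jin, H. Zhou, X. Bai, Z. Wang (2026). The heavy tail behavior of Adam. arXiv:2612.33258.
- D. Kingma, J. Ba (2015). Adam: a method for stochastic optimization. *ICLR.*
- Q. Li, C. Tai, W. E (2019). Stochastic modified equations and dynamics of stochastic gradient algorithms I. *JMLR* 20.
- B. Logan, C. Mallows, S. Rice, L. Shepp (1973). Limit distributions of self-normalized sums. *Ann. Probab.* 1.
- S. Malladi, K. Lyu, A. Panigrahi, S. Arora (2022). On the SDEs and scaling rules for adaptive gradient algorithms. *NeurIPS.*
- M. Marek et al. (2025). Small batch size training for language models. *NeurIPS.*
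- S. McCandlish, J. Kaplan, D. Amodei, OpenAI Dota Team (2018). An empirical model of large-batch training. arXiv:1812.06162.
- P. Protter, D. Talay (1997). The Euler scheme for Lévy driven stochastic differential equations. *Ann. Probab.* 25.
- U. Şimşekli, L. Sagun, M. Gürbüzbalaban (2019). A tail-index analysis of stochastic gradient noise in deep neural networks. *ICML.*
- D. Talay, L. Tubaro (1990). Expansion of the global error for numerical schemes solving stochastic differential equations. *Stoch. Anal. Appl.* 8.
- T. Tieleman, G. Hinton (2012). Lecture 6.5: RMSprop. Coursera.
- H. Trotter (1959). An elementary proof of the central limit theorem. *Arch. Math.* 10.
- X. Wang, L. Aitchison (2024). Batch size invariant Adam. arXiv:2402.18824.
- J. Zhang et al. (2020). Why are adaptive methods good for attention models? *NeurIPS.*
- P. Zhou, J. Feng, C. Ma, C. Xiong, S. Hoi, W. E (2020). Towards theoretically understanding why SGD generalizes better than Adam in deep learning. *NeurIPS.*

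## Appendix A. Basic Estimates

The constraint $V_i>e^{-2t}/(2K)$ at time $t$ is preserved by (2) and by the SDEs. We consider functions at time $t$ only on this region, so $V$ is always bounded below.

Direct differentiation gives, for each fixed $j$ and uniformly in $\epsilon_0$,
$$|\partial_V^jp|+|\partial_V^jq_t|+|\partial_V^j\partial_tq_t|+h^{-1}|\partial_V^j(q^{(k)}-q_{kh})|\le CV^{-1/2-j}.\tag{4}$$
The last term uses $|(1-u)^n-e^{-nu}|\le u$ for $u\in[0,1]$. Hence, in each coordinate, $G(V,y):=p(V+y^2)y$ satisfies
$$|\partial_V^j\partial_y^lG|\le C(V+y^2)^{-j-l/2}.\tag{5}$$

**Lemma A.1** (One Batch). Fix $\theta$. Let $Z$ be a sum of $B$ independent copies of $z(\theta,\xi)$, and let $Y=hb+Z$. Then
$$|\mathbb E\psi(Z)-\psi(0)|\le Ch\|\psi\|_{C^2},\tag{6}$$
$$\Big|\mathbb E\psi(Y)-\psi(0)-hb\cdot\nabla\psi(0)-h\mathcal G^N_\theta\psi-\tfrac{h^2}2\nabla^2\psi(0)[b,b]\Big|\le C\big(h^2(1+|b|)+h^3|b|^3\big)\|\psi\|_{C^4}.\tag{7}$$

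*Proof.* The operator $P\psi(y)=\mathbb E\psi(y+z)$ is a contraction in each $C^j$ norm. We have
$$|\psi(y+z)-\psi(y)-\tau(z)\cdot\nabla\psi(y)|\le C|\tau(z)|^2\|\psi\|_{C^2},$$
by Taylor's formula if $\tau(z)=z$, and because $|\tau(z)|\ge1$ otherwise. Thus (1) gives $\|(P-I)\psi\|_{C^j}\le CN^{-1}\|\psi\|_{C^{j+2}}$. The identities
$$P^B-I=\sum_{l<B}P^l(P-I),\qquad P^B-I-B(P-I)=\sum_{j<l<B}P^j(P-I)^2$$
yield (6) and $|\mathbb E\psi(Z)-\psi(0)-h\mathcal G_\theta^N\psi|\le Ch^2\|\psi\|_{C^4}$. For (7), expand $\psi(Z+hb)$ to second order in $hb$, and apply (6) to $\nabla\psi$ and $\nabla^2\psi$. ∎

Put $r=M/\sqrt V$ and $H(x)=(1+|\theta|^2+|r|^2)^{1/2}$.

**Lemma A.2** (Exponential Moments). For each $\lambda>0$, the algorithm and every solution of an SDE from Definition 4.1, started at any $x$, satisfy
$$\mathbb Ee^{\lambda H(x_k)}\le C_\lambda e^{C_\lambda H(x)},\qquad\mathbb E\sup_{t\le T}e^{\lambda H(X_t)}\le C_\lambda e^{C_\lambda H(x)}.$$
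If $|b_i|\le K\mu$, then for the run from $x_0$, $\mathbb Ee^{\lambda|r_{k,i}|}$ is bounded in terms of $K$ and $\lambda$ alone.

*Proof.* Let $u=y/\sqrt V$. Under $J(\cdot,y)$, the square of a coordinate of $r$ increases by at most
$$\frac{2ru}{\mu(1+u^2)}+\frac{u^2}{\mu^2(1+u^2)},$$
and the square of a coordinate of $\theta$ changes by $-2\theta G/\mu+G^2/\mu^2$. Let $\chi_x(y)$ be the sum of all these expressions divided by $2H(x)$. Concavity of the square root and (5) give
$$H(J(x,y))\le H(x)+\chi_x(y),\qquad\chi_x(0)=0,\qquad\|\chi_x\|_{C^2}\le C/\mu.\tag{8}$$

A step of (2) is $x_{k+1}=\Pi(J(x_k^-,Y_k))$, where
$$x^-=(\theta,(1-ch)M,(1-h)V),\qquad\Pi(x)=(\theta-hq^{(k+1)}(V)M,\,M,\,V).$$
Each of these two maps multiplies $H$ by at most $1+Ch$. Also $\chi_x(hb+Z)\le\chi_x(Z)+ChH(x)$, and $\mathbb Ee^{\lambda\chi_x(Z)}\le1+C_\lambda h$ by (6). Hence
$$\mathbb E[e^{\lambda H(x_{k+1})}\mid x_k]\le\exp\big(C_\lambda h+\lambda(1+C_1h)H(x_k)\big),$$
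with $C_1$ independent of $\lambda$ and $C_\lambda$ increasing in $\lambda$. Iterating proves the first bound. The same argument with $(1+r_i^2)^{1/2}$ in place of $H$ involves only one coordinate and proves the last claim.

For the SDE, (8) is an equality at $y=0$. A Lévy generator is nonpositive at a global maximum, so we may bound its action on $e^{\lambda H(J(x,\cdot))}$ by its action on $e^{\lambda(H+\chi_x)}$. Together with $F_t\cdot\nabla H\le CH$, this gives
$$\mathcal L_te^{\lambda H}\le(C_\lambda+C_1\lambda H)e^{\lambda H}.$$
Therefore $\exp(\lambda e^{-C_1t}H(X_t)-C_\lambda t)$ is a nonnegative supermartingale. Its maximal inequality, applied with a larger $\lambda$, proves the second bound. ∎

## Appendix B. SDE Approximation Proof

Fix a smooth model $\mathcal G$. It is a Lévy model with constant $2K$. Write $\mathcal L_t$ for its generator, $Q_{t,t'}$ for its transition operators, and $\Delta'=\operatorname{dist}(\mathcal G^N,\mathcal G)$. No constant below depends on the total mass of $\pi$.

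### B.1 Scaled Derivatives

Let $S(x)=\operatorname{diag}(\mathbf 1,\sqrt V,V)$. For a function $w$, define $\mathbf D^jw(x)=\nabla^jw(x)[S(x)\cdot,\dots,S(x)\cdot]$. For a vector field, multiply this on the left by $S(x)^{-1}$. For a map $\Psi$ of the state space, multiply it instead by $S(\Psi(x))^{-1}$. The higher-order chain rule holds unchanged for $\mathbf D$, because the intermediate factors of $S$ cancel.

Write $w\in\mathcal C^j$ if $w$ is $C^j$ and $|\mathbf D^lw|\le Ce^{CH}$ for $l\le j$. Write $O_j(\varepsilon)$ for $\varepsilon$ times such a function. Test functions belong to $\mathcal C^4$. By Lemma A.2, Dynkin's formula applies to functions in $\mathcal C^2$.

Let $A_y(x)=(-p(V)y/\mu,\,y/\mu,\,0)$ be the part of $J(x,y)-x$ that is linear in $y$. The smooth SDE jumps by the maps $\Psi_\omega(x)=J(x,z(\theta,\omega))$ with intensity $\pi$. Between jumps it follows the vector field
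$$\widetilde F_t-\int_{\ell<1}A_z\,d\pi,\qquad\widetilde F_t=F_t+A_{b+b_1}.$$
By (4), $|\mathbf D^j\widetilde F_t|\le CH$ for $0\le j\le5$.

**Lemma B.1.**

1. If $w\in\mathcal C^j$, all derivatives of $w(J(x,y))$ of total order at most $j$, scaled in $x$ and ordinary in $y$, are bounded by $Ce^{CH(x)}$ uniformly in $y$.
2. For $1\le j\le5$, $|\mathbf D^j\Psi_\omega|\le C$. If $\ell<1$, then $|\mathbf D^jA_z|\le C\ell$ and $\mathbf D^j\Psi_\omega=\mathbf 1_{j=1}I+\mathbf D^jA_z+O(\ell^2)$.
3. For $j\le5$, both $\mathcal L_t$ and $\partial_t\mathcal L_t$ map $\mathcal C^{j+2}$ into $\mathcal C^j$.

*Proof.* Scale each derivative in $y_i$ by $1+|y_i|$, which is at most $C(V_i+y_i^2)^{1/2}$. Then all scaled derivatives of $J$ of positive order are bounded. For the $\theta$ component this is (5). The other two components, $M+y/\mu$ and $V+y^2$, are divided by $\sqrt{V+y^2}$ and $V+y^2$, and the bound is immediate. The chain rule and (8) give part 1.

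With this scaling, Definition 2.5 says that the derivatives of $z$ are $O(\ell)$. This gives the first claim of part 2. If $\ell<1$, then $z$ and its ordinary derivatives are $O(\ell)$. The vector field
$$\Psi_\omega(x)-x-A_z(x)=\big(-(p(V+z^2)-p(V))z/\mu,\ 0,\ z^2\big)$$
therefore has scaled derivatives $O(\ell^2)$, and $S(\Psi_\omega(x))^{-1}S(x)=I+O(\ell^2)$. This proves part 2.

For part 3, the drift terms are covered by (4) and the bound on $\widetilde F_t$. The set $\{\ell\ge1\}$ has mass at most $K$ and is covered by part 2. On $\{\ell<1\}$ the integrand is
$$\int_0^1(1-u)\,\nabla_y^2(w\circ J)(x,uz)[z,z]\,du,$$
which is $O_j(\ell^2)$ by part 1. ∎

### B.2 Regularity of the SDE

**Lemma B.2.** For $j\le4$, $Q_{t,t'}$ maps $\mathcal C^j$ into $\mathcal C^j$.

*Proof.* Given the finitely many jump times and marks, $X_t$ is a $C^4$ function of the starting point $x$. Set
$$U^j_t=\mathbf D^jX_t(x),\qquad\mathcal N_t=1+\sum_{j=1}^4|U_t^j|^{24/j}.$$
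The chain rule expresses each change of $U^j$ through products $U^{j_1}\otimes\dots\otimes U^{j_l}$ with $j_1+\dots+j_l=j$. Each such product has norm at most $\mathcal N^{j/24}$. Lemma B.1 then gives three facts.

- A jump with $\ell\ge1$ changes $U^j$ by $O(\mathcal N^{j/24})$.
- A jump with $\ell<1$ changes it by $A^j_\omega+O(\ell^2\mathcal N^{j/24})$. Here $A^j_\omega=O(\ell\mathcal N^{j/24})$ is the chain rule sum formed from $A_z$.
- Between jumps, $\dot U^j=-\int_{\ell<1}A^j_\omega\,d\pi+O(H\mathcal N^{j/24})$. The derivative of $S(X_t)^{-1}$ is absorbed in the error because $\dot V=-V$.

The exponents $24/j$ are even integers. Expand the jumps of $\mathcal N$ with $\ell<1$ to second order. The terms linear in $A^j_\omega$ cancel against the motion between jumps, and the remainder is $O(\ell^2\mathcal N)$. Thus the drift of $\mathcal N$ is at most $CH(X_t)\mathcal N_t$, and $\mathcal N_t\exp(-C\int H)$ is a nonnegative supermartingale. Cauchy–Schwarz and Lemma A.2 give $\mathbb E\mathcal N_t^{1/2}\le Ce^{CH(x)}$.

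The scaled derivatives of $w(X_t)$ are at most $Ce^{CH(X_t)}\mathcal N_t^{1/6}$. By Hölder's inequality their $L^2$ norms are at most $Ce^{CH(x)}$. This bound is locally uniform in $x$, so we may differentiate under the expectation. ∎

Applying Dynkin's formula twice now gives
$$Q_{t,t'}w=w+(t'-t)\mathcal L_tw+O_j\big((t'-t)^2\big)\qquad\text{for }w\in\mathcal C^{j+4},\ j\in\{0,1\}.\tag{9}$$

### B.3 One Step of the Algorithm

Define $\Gamma w=\sum_i(b_i/\mu)^2\,\partial_{V_i}w$.

**Lemma B.3.** For $w\in\mathcal C^4$,
$$\mathbb E[w(x_{k+1})\mid x_k=\cdot\,]=w+h\mathcal L_{kh}w+h\rho\,\Gamma w+O_0(h^2\mu+h\Delta').$$

*Proof.* Let $\psi(y)=w(J(x,y))$ and $\widetilde\psi(y)=w(\Pi(J(x^-,y)))$. We have $w\circ\Pi=w+O_3(h)$ and $|S(x)^{-1}(x^--x)|\le ChH$. So Lemma B.1(1) and the mean value theorem give $\|\widetilde\psi-\psi\|_{C^2}\le Che^{CH}$. By (6), then Taylor's formula and (4),
$$\mathbb E(\widetilde\psi-\psi)(hb+Z)=(\widetilde\psi-\psi)(0)+O_0(h^2\mu)=hF_{kh}\cdot\nabla w+O_0(h^2\mu).$$
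Next apply (7) to $\psi$. Its remainder is $O_0(h^2\mu)$ because $h\mu^2\le1$. Replacing $\mathcal G^N$ by $\mathcal G$ costs $O_0(h\Delta')$. Finally,
$$\nabla^2\psi(0)[b,b]=2\mu^2\Gamma w+\nabla^2w[A_b,A_b],$$
and the last term is $O_0(1)$. ∎

### B.4 Proof of Theorem 4.2

Fix $n\le T/h$ and let $u_k=Q_{kh,nh}\varphi$, which lies in $\mathcal C^4$ by Lemma B.2. By (9), $u_k=u_{k+1}+h\mathcal L_{kh}u_{k+1}+O_0(h^2)$. Compare this with Lemma B.3, sum over $k$, and use Lemma A.2:
$$\mathbb E\varphi(\theta_n)-u_0(x_0)=\rho h\sum_{k<n}\mathbb E\,\Gamma u_{k+1}(x_k)+O(\rho/\mu+\Delta').\tag{10}$$
The right side is $O(\rho+\Delta')$.

Let $X'$ solve the SDE for $\mathcal G'$. Its generator differs from $\mathcal L_t$ on $\mathcal C^4$ by $O_0(\operatorname{dist}(\mathcal G,\mathcal G'))$. Apply Dynkin's formula for $X'$ to $u_{k+1}$, and then to $\mathcal L_{kh}u_{k+1}\in\mathcal C^2$. This gives
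$$\mathbb Eu_{k+1}(X'_{(k+1)h})=\mathbb Eu_k(X'_{kh})+O\big(h^2+h\operatorname{dist}(\mathcal G,\mathcal G')\big).$$
Sum over $k$ and combine with (10). The triangle inequality for $\operatorname{dist}$, the bound $h\le\rho$, and the infimum over smooth $\mathcal G$ give (3). ∎

## Appendix C. Proofs of the Converses

We keep the notation of Appendix B. Small positive constants depending only on $K$ and $d$ are denoted by $c_0$.

### C.1 Proof of Theorem 5.2

At a common time $nh$, both runs satisfy (10) with the same $u_0(x_0)$. This proves part 1.

For part 2, take $\varphi=\theta_i$. Then
$$\mathcal L_0\varphi=-q_0(V_i)M_i-p(V_i)b_i/\mu-\mu^{-1}\mathcal G_\theta\big[y\mapsto G(V_i,y_i)\big].$$
The function $f=\Gamma\mathcal L_0\varphi$ lies in $\mathcal C^4$ by Lemma B.1(3), and
$$f(x_0)=-(b_i/\mu)^2\big(q_0'(1)+p'(1)b_i/\mu+O(1/\mu)\big).$$
Exactly one of $p,q$ is nonzero. By nondegeneracy, $|f(x_0)|\ge c_0$ for large $\mu$.

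Let $t=nh$ and choose $\mathcal G$ with $\Delta'\le\rho/\mu$. Since $\Gamma\varphi=0$, (9) with $j=1$ gives
$$\Gamma u_{k+1}=(t-(k+1)h)f+O_0(t^2).$$
Lemma B.3 gives $\mathbb Ef(x_k)=f(x_0)+O(t)$. Substituting into (10),
$$\mathbb E\theta_{n,i}-u_0(x_0)=\rho\Big(\tfrac12t(t-h)f(x_0)+O(t^3)+O(1/\mu)\Big).$$
Fix a sufficiently small constant $t_1\le T$. Since $h\le\mu^{-2}$, for large $\mu$ we can choose $n\ge2$ with $t\in[t_1/2,t_1]$. The right side then has absolute value at least $c_0\rho$. For the other run, (10) gives $|\mathbb E\theta'_{\kappa n,i}-u_0(x_0)|\le C\rho(1/\kappa+1/\mu)$. Taking $\kappa$ and $\mu$ large finishes the proof. ∎

### C.2 Proof of Theorem 6.1

For part 1, the argument of Lemma A.1 gives
$$\big|\psi(z)-\psi(0)-\tau(z)\cdot\nabla\psi(0)-\tfrac12\nabla^2\psi(0)[\tau(z),\tau(z)]\big|\le C|\tau(z)|^3\|\psi\|_{C^3}.$$
By Cauchy–Schwarz and (1), $N\mathbb E|\tau(z)|^3\le C\Lambda_4^{1/2}$. Now apply Theorem 4.2.

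For part 2, choose $i$ with $\Lambda:=N\mathbb E\tau(z_i(\theta_0,\xi))^4\ge\Lambda_4(\theta_0)/d$. Note that $\Lambda\le K$. Choose $\mathcal G$ with $\Delta'\le\Delta+h$. We may assume that $h+\Delta'$ is at most a small constant times $\Lambda^6$, as otherwise there is nothing to prove. By (10), it suffices to compare the smooth SDE $X$ with a jump-free solution $X'$.

Let $R(x)=\theta_i-\theta_{0,i}$ for RMSprop, and $R(x)=q_0(V_i)M_i$ for Adam. Then $R(x_0)=0$ and $|R(J(x_0,y))|\ge c_0|\tau(y_i)|$. Hence $\mathcal L_0R^4(x_0)\ge c_0\Lambda-C\Delta'$, and (9) yields
$$\mathbb ER(X_t)^4\ge c_0t\Lambda-Ct^2.$$
In contrast, $R(X'_t)$ is a continuous Itô process whose coefficients are at most $Ce^{CH}$. The Burkholder–Davis–Gundy inequality and Lemma A.2 give $\mathbb ER(X'_t)^4\le Ct^2$.

Take $t$ to be a multiple of $h$ comparable to a small constant times $\Lambda$. For RMSprop, $\varphi=R^4$, so the gap is at least $c_0\Lambda^2$, which suffices.

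For Adam, integrating the velocity gives $\mathbb E\varphi(\Theta'_{t'})\le Ct^6$ for $t'\le2t$. On the other hand, (4) and Dynkin's formula give
$$\mathbb E[\Theta_{2t,i}-\Theta_{t,i}\mid X_t]=-tR(X_t)+O\big(t^2e^{CH(X_t)}\big).$$
By the conditional Jensen inequality,
$$\mathbb E\varphi(\Theta_t)+\mathbb E\varphi(\Theta_{2t})\ge c_0t^5\Lambda-Ct^6.$$
So the gap is at least $c_0\Lambda^6$ at time $t$ or at time $2t$. ∎

## Appendix D. Proof of Theorem 5.1

In this appendix $C$ depends only on $K$. We work in one coordinate, omit its index, and average over coordinates at the end. Put $\mathcal E=h+\rho^2$.

Let $y_j=y(\theta(j-1),\xi_j)$, and define $y_j'$ likewise for the other run. Let $M(n),V(n),r(n)$ denote the values after $n$ examples. Let $\mathbb E_j$ be expectation given $\xi_1,\dots,\xi_{j-1}$. Call example $j$ *large* if $|y_j|>1$, and write $\hat y=y-\tau(y)$.

Since $|b|\le K\mu$ and $\mu^2\le N$, (1) implies
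$$\mathbb E_j\tau(y_j)^2\le C/N,\qquad|\mathbb E_j\tau(y_j)|\le C\mu/N.\tag{11}$$
By Taylor's formula, (11) also holds with $\tau$ replaced by any predictable function $\psi$ with $\psi(0)=0$ and $\|\psi\|_{C^2}\le1$.

For any adapted sequence, separating the martingale part gives
$$\mathbb E\Big(\sum_{j\in I}w_j\Big)^2\le2\sum_{j\in I}\mathbb Ew_j^2+2|I|\sum_{j\in I}\mathbb E(\mathbb E_jw_j)^2.\tag{12}$$
We use (12) both over examples and over batches. In particular, the number $L$ of large examples satisfies $\mathbb EL^2\le C$.

Along each run define the per-example accumulators
$$\bar M_n=e^{-cn/N}M_0+\frac1\mu\sum_{j\le n}e^{-c(n-j)/N}y_j,\qquad\bar V_n=e^{-n/N}V_0+\sum_{j\le n}e^{-(n-j)/N}y_j^2.$$
They satisfy $1+V_0+\sum_{j\le n}y_j^2\le C\bar V_n$.

### D.1 The Effect of Batching

**Lemma D.1.** The quantity $e_n=|M(n)-\bar M_n|/\sqrt{\bar V_n}+|V(n)-\bar V_n|/\bar V_n$ satisfies $\mathbb E(e_n^2\wedge1)\le C\mathcal E$.

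*Proof.* A given batch contains two large examples with probability at most $Ch^2$, and there are at most $T/h$ complete batches. The unfinished batch contains a large example with probability at most $Ch$. We discard these events at total cost $Ch$.

For examples in complete batches, and for the initial state, the weights in $M(n),V(n)$ differ from those in $\bar M_n,\bar V_n$ by deterministic amounts of size $O(h)$. Split $y_j=\tau(y_j)+\hat y_j$ in $M(n)-\bar M_n$. By (11) and (12), the clipped terms have mean square $O(h^2)$ over the complete batches and $O(h)$ over the unfinished one. The remaining terms are at most $Ch(1+L)\sqrt{\bar V_n}$.

In $V(n)-\bar V_n$, the weight errors contribute $O(h\bar V_n)$. The unfinished batch contributes at most $\sum\tau(y_j)^2$, which has mean $O(h)$. This suffices because $u^2\wedge1\le u$ for $u\ge0$.

It remains to bound the weighted cross terms $\sum_{l\ne j}y_ly_j$ within the complete batches. Given the earlier batches, the examples of a batch are i.i.d. Thus $U=\sum_{l\ne j}\tau(y_l)\tau(y_j)$ has conditional mean at most $Ch\rho$ and conditional variance at most $C(h^2+h^3\mu^2)\le Ch^2$. By (12), the weighted sum of the $U$'s has mean square at most $C(h+\rho^2)$.

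A batch with exactly one large example $j$ has the further term $2\hat y_j\sum_{l\ne j}\tau(y_l)$. After division by $\bar V_n$ this is at most $CW$, where $W=|\sum_{l\ne j}\tau(y_l)|$. Set $W=0$ for other batches. Conditional independence bounds the conditional means of $W$ and $W^2$ by $Ch^{3/2}$ and $Ch^2$. By (12), the sum of the $W$'s has mean square at most $Ch$. ∎

### D.2 The Effect of Different Weights

Let $D_j=\operatorname{rel}(y_j,y'_j)$ and
$$\mathcal A_n=\sum_{j\le n}\mathbb E\Big[D_j^2+\frac N{\mu^2}\big(\mathbb E_j[\tau(y_j)-\tau(y_j')]\big)^2\Big],\qquad\Phi_n=\frac1d\mathbb E|\theta(n)-\theta'(n)|^2.$$
By Definition 2.6, the average of $\mathcal A_n$ over coordinates is at most $CN^{-1}\sum_{l<n}\Phi_l$.

We need one elementary fact. If $\psi$ is bounded and Lipschitz with $|\psi'(u)|\le C/(1+|u|)$, then
$$|\psi(y)-\psi(y')|\le C\operatorname{rel}(y,y').\tag{13}$$
Indeed, if $\operatorname{rel}<1/4$, then $1+|u|\ge(1+|y|+|y'|)/4$ between $y$ and $y'$. Otherwise boundedness suffices. If moreover $|\psi'(u)|\le C|\tau(u)|/(1+|u|)$, the same two cases give an extra factor $|\tau(y)|+|\tau(y')|$ in (13).

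**Lemma D.2.** The quantity
$$f_n=\frac{|\bar M_n-\bar M_n'|+\big|\sqrt{\bar V_n}-\sqrt{\bar V'_n}\big|}{\sqrt{\bar V_n\vee\bar V_n'}}$$
satisfies $\mathbb Ef_n^2\le C\mathcal A_n$.

*Proof.* The denominator is at least $(1+|y_j|+|y_j'|)/C$ for every $j\le n$. By the triangle inequality in weighted $\ell^2$, the second term is at most $C(\sum D_j^2)^{1/2}$.

In the first term, the clipped parts are bounded by (12) and by (13) with $\psi=\tau$. The remaining parts contribute at most $C\sum D_jI_j$, where $I_j$ indicates that $j$ is large in either run. Since $(\mathbb E_jD_jI_j)^2\le CN^{-1}\mathbb E_jD_j^2$, (12) applies again. ∎

Let $\bar e_n=1\wedge(e_n+e_n'+f_n)$. The two lemmas give
$$\mathbb E\bar e_n^2\le C(\mathcal E+\mathcal A_n).\tag{14}$$
When $\bar e_n\le1/2$, we have
$$|\log(V(n)/V'(n))|\le C\bar e_n,\qquad|M(n)-M'(n)|\le C\bar e_n\sqrt{V(n)}.\tag{15}$$

### D.3 Proof for Adam

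Let $R(n)=q^{(\lfloor n/B\rfloor)}(V(n))M(n)$. Then $|R(n)|\le C|r(n)|$, and
$$\theta(n)=\theta_0-\frac1N\sum_{j<n}R(j)+O\big(h|R(0)|+h|R(n)|\big).$$
We also have
$$|R(n)-R'(n)|\le C\big(1+|r(n)|+|r'(n)|\big)(\bar e_n+h).$$
This follows from (4) and (15) when $\bar e_n\le1/2$, and from $|R|\le C|r|$ otherwise.

Split according to whether $1+|r|+|r'|$ exceeds a level $\Lambda\ge1$. By (14) and the last claim of Lemma A.2, for every $\lambda>0$,
$$\mathbb E|R(n)-R'(n)|^2\le C\Lambda^2(\mathcal E+\mathcal A_n)+C_\lambda e^{-\lambda\Lambda}.$$
Averaging over coordinates gives, with $C_1=C_1(K)$,
$$\Phi_n\le\mathcal E'+\frac{C_1^2\Lambda^2}{N^2}\sum_{l<j<n}\Phi_l,\qquad\mathcal E'=C\Lambda^2\mathcal E+C_\lambda e^{-\lambda\Lambda}.$$
By induction, $\Phi_n\le\mathcal E'(1+C_1\Lambda/N)^n\le\mathcal E'e^{C_1K\Lambda}$. The double sum is what makes this exponent linear in $\Lambda$. Choose $\lambda=2C_1K/\delta$ and $\Lambda=1+\lambda^{-1}\log(2/\mathcal E)$. Then
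$$\Phi_n\le C_\delta\Lambda^2\mathcal E^{1-\delta/2}\le C_\delta\mathcal E^{1-\delta}.\qquad∎$$

### D.4 Proof for RMSprop

Let $G_j=G((1-h)V(j-1),\cdot)$, and let $\widetilde G_j$ be its counterpart in the other run. The function $G_j$ is odd, does not change within a batch, and is bounded in $C^4$ by (5). We first show that
$$\mathbb E\Big(\theta(n)-\theta_0+\frac1\mu\sum_{j\le n}G_j(y_j)\Big)^2\le Ch.\tag{16}$$

Within a complete batch write $G$ for $G_j$. The batch contributes $-O/\mu$, where $O=G(\sum y_j)-\sum G(y_j)$. Apply (7) in dimension one with batch sizes $B$ and $1$. Since $G''(0)=0$, the conditional mean of $O$ is at most $Ch^2\mu$ in absolute value.

Let $S_j$ be the sum of the terms of the batch before $j$. Then $O=\sum_j\psi_j(y_j)$, where
$$\psi_j(y)=G(S_j+y)-G(S_j)-G(y),\qquad\psi_j(0)=0,\qquad\|\psi_j\|_{C^2}\le C|\tau(S_j)|.$$
The batch has a large example with probability $O(h)$, and its clipped partial sums have mean square $O(h)$. So $\mathbb E\tau(S_j)^2\le Ch$, and (11) and (12) give $\mathbb EO^2\le C(h^2+h^3\mu^2)\le Ch^2$. Now apply (12) over batches. The unfinished batch contributes $O(h)$ by (11) and (12), and (16) follows.

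Next split
$$G_j(y_j)-\widetilde G_j(y_j')=(G_j-\widetilde G_j)(y_j)+\big(\widetilde G_j(y_j)-\widetilde G_j(y'_j)\big).$$
By (5) and (15), $\|G_j-\widetilde G_j\|_{C^2}\le C(\bar e_{j-1}+h)$. By (11), (12) and (14), the sum of the first terms divided by $\mu$ has mean square at most $C(\mathcal E+\mathcal A_n)$.

For the second terms, write $\widetilde G_j=\widetilde G_j'(0)\tau+\chi_j$. By (5), $\chi_j$ is bounded and $|\chi_j'(u)|\le C|\tau(u)|/(1+|u|)$. The refinement of (13) gives
$$|\chi_j(y_j)-\chi_j(y_j')|\le CD_j\big(|\tau(y_j)|+|\tau(y_j')|\big).$$
The right side is at most $CD_j$, and its squared conditional mean is at most $CN^{-1}\mathbb E_jD_j^2$. The $\tau$ part is controlled by (13) and the definition of $\mathcal A_n$. By (12), the sum of the second terms divided by $\mu$ has mean square at most $C\mathcal A_n$.

Combining these bounds with (16) for both runs and averaging over coordinates gives
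$$\Phi_n\le C\mathcal E+\frac CN\sum_{l<n}\Phi_l.$$
Grönwall's inequality yields $\Phi_n\le C\mathcal E$. ∎
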